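# One Visit per Epoch: Fourth-Root Spectra and a Speed Limit for Parametric Instance Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric instance discrimination learns a representation by classifying each image as its own index. For DIET, a minimal method of this kind, the squared loss has the same minimizers as spectral contrastive learning (SCL) if the classifier head is column-orthogonal. However, any invertible matrix can be moved from the head to the encoder without changing the loss. The loss therefore does not determine the singular values of the embedding. We ask which ones training selects, and answer exactly for SGD on lazy encoders in a large-dataset limit. Let $\lambda_j$ be the between-view correlation of the $j$-th feature. SCL gives singular values $\lambda_j^{1/2}$. In every successful run, DIET gives $\lambda_j^{1/4}$ and its memory-efficient batch version gives $(\lambda_j/(1-\lambda_j))^{1/4}$, up to a common scale. These laws do not depend on the learning rate, the initialization or the conditioning of the features, and they survive small weight decay. The same mechanism makes training slow: without weight decay, the learned subspace converges like $e^{-\Theta(\sqrt k)}$ in the number of epochs $k$.

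## 1 Introduction

Most self-supervised methods compare two augmented views of an image. Instance discrimination instead shows one view at a time and stores a vector for every image (Dosovitskiy et al., 2014; Wu et al., 2018). DIET (Gan et al., 2025) keeps these vectors in a linear head and trains it as an ordinary classifier. To save memory, a batch version loads only the rows of the head that belong to the current batch. Gan et al. report high-rank embeddings, little sensitivity to hyperparameters, and slow convergence. They also prove that DIET with the squared loss is equivalent to SCL (HaoChen et al., 2021) when the head is column-orthogonal.

Training does not enforce that condition. Without it, every positive spectrum occurs at some global minimizer. *Which of these embeddings does DIET actually learn?*

The answer comes from an asymmetry peculiar to instance discrimination. In one epoch the encoder averages over the whole dataset, while each row of the head sees a single view of its image. A larger dataset removes the encoder's noise but not the head's. The accumulated noise inflates the head, at a different rate in each direction, until the initialization is forgotten. Tab. 1 shows the outcome.

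Table 1: **Three equivalent objectives select three different embeddings.** Singular values are given up to a common scale.

| Method | Embedding | Head |
|---|---|---|
| SCL, or DIET with a column-orthogonal head | $\lambda_j^{1/2}$ | $1$ |
| DIET trained with the full head | $\lambda_j^{1/4}$ | $\lambda_j^{1/4}$ |
| DIET trained with the batch head | $\big(\lambda_j/(1-\lambda_j)\big)^{1/4}$ | $\big(\lambda_j(1-\lambda_j)\big)^{1/4}$ |

Our **contributions** are:

- We derive closed equations for one epoch of DIET on a large dataset, for both heads (§ 3);
- We prove the laws in Tab. 1 and deduce that the full head never has a lower effective rank than SCL (§ 4.1);
- We prove that the learned subspace converges at a stretched-exponential rate. For one feature and the batch head, no non-increasing learning-rate schedule removes this barrier (§ 4.2);
- We extend the law for the head, as an inequality, to arbitrary losses and encoders (§ 4.3).

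## 2 Background: Why the Loss Cannot Explain the Spectrum

**The equivalence fixes a basis.** Gan et al. observe that any model can be converted into one with a column-orthogonal head, and they apply this conversion before comparing DIET with SCL. The conversion preserves the logits but changes the embedding's singular values. Those values determine distances between embeddings. They also determine RankMe (Garrido et al., 2023), the exponential of the entropy of the normalized singular values.

**Gradient flow remembers its start.** Under gradient flow, the difference between the Gram matrices of two adjacent linear layers is conserved (Arora et al., 2018; Du et al., 2018). The resulting spectrum depends on the initialization, the two learning rates and the feature covariance. For whitened features and a balanced start it is $\lambda_j^{1/4}$. Our law for the full head needs neither condition, and the batch head obeys a different law.

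**Noise breaks conservation laws.** The norm of a scale-invariant weight vector grows under SGD, which anneals its effective step size (Wu, Ward & Bottou, 2018; Arora et al., 2019). This is the scalar form of the mechanism we use. Closest to our question, Ziyin et al. (2024) show in a continuous-time model that SGD drifts along a symmetry until the gradient noises of two layers balance. In our limit only one layer is noisy, so there is no such balance. Without weight decay the scale drifts forever, and we prove that the shape of the whole matrix nevertheless converges.

## 3 DIET on a large dataset

### 3.1 Setup

**Data.** The $N$ images are i.i.d. A random view has a bounded feature vector $\phi\in\mathbb R^d$ with second moment $\Sigma\succ0$. Put
$$x=\Sigma^{-1/2}\phi,\qquad \mu=\mathbb E[x\mid\text{image}],\qquad T=\mathbb E[\mu\mu^\top].$$
Let $T$ have orthonormal eigenvectors $v_j$ and eigenvalues $1>\lambda_1\ge\dots\ge\lambda_d\ge0$. Thus $\lambda_j$ is the uncentered correlation of $v_j^\top x$ between two views of one image.

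The embedding dimension is $m<d$, and we assume $\Delta=\lambda_m-\lambda_{m+1}>0$. Write $V=[v_1,\dots,v_m]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

**Model.** As in the lazy regime of Gan et al., the encoder is linear in $\phi$. We write it as $Wx$, so the singular values of the embedding are those of $W\in\mathbb R^{m\times d}$. Minimizers of SCL satisfy $W^\top W\propto V\Lambda V^\top$ (Gan et al., 2025, Thm. 6). The head has rows $h_1,\dots,h_N\in\mathbb R^m$.

**Training.** Each epoch draws one fresh view $x_i$ of every image and splits the images uniformly at random into $n$ batches of size $B=N/n$. On a batch $\mathcal I$, the active rows are $\mathcal A=[N]$ for the *full head* and $\mathcal A=\mathcal I$ for the *batch head*. The loss is
$$\frac1{2B}\sum_{i\in\mathcal I}\sum_{j\in\mathcal A}\Big(\frac{h_j^\top Wx_i}{|\mathcal A|}-\delta_{ij}\Big)^2,$$
where the factor $1/|\mathcal A|$ only fixes the units of the head.

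Let $\hat\Sigma_x$ and $\hat M$ be the averages of $x_ix_i^\top$ and $h_ix_i^\top$ over $\mathcal I$. Let $\hat C$ be the average of $h_jh_j^\top$ over $\mathcal A$. After absorbing constants into the learning rates $\gamma$ and $\eta$, an SGD step is
$$h_j\leftarrow h_j+\gamma\Big(Wx_j\mathbf 1_{j\in\mathcal I}-\tfrac{B}{|\mathcal A|}W\hat\Sigma_xW^\top h_j\Big)\ \ (j\in\mathcal A),\qquad W\leftarrow W+\eta(\hat M-\hat CW\hat\Sigma_x)\Sigma. \tag{1}$$
The last factor $\Sigma$ appears because the encoder is trained on the unwhitened features. Weight decay multiplies all parameters by $q=e^{-\omega}$ at the end of each epoch.

**Initialization.** The initial rows are bounded, have a nonsingular second moment, and form i.i.d. pairs with their images. Our main example is the *view initialization* $h_i=W_{\rm init}x_i$, where $W_{\rm init}$ has orthonormal rows and $x_i$ is an extra view.

### 3.2 The epoch map

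We track $C=\frac1N\sum_ih_ih_i^\top$ and $M=\frac1N\sum_ih_i\mu_i^\top$. For their limiting values after $k$ epochs, define
$$W_k=C_k^{-1}M_k,\qquad \Pi_k=M_k^\top C_k^{-1}M_k,\qquad \mathcal E_k=\operatorname{tr}\Lambda-\operatorname{tr}\Pi_k.$$
For large $B$ the loss is an increasing affine function of $\operatorname{tr}(W^\top CW)-2\operatorname{tr}(WM^\top)$. Hence $W_k$ is the best encoder for the current head, and $\mathcal E_k$ is the excess loss.

**Proposition 1.** *Let $B\to\infty$, and then $n\to\infty$ with $\eta\to0$ and $\eta n\to\infty$. For each fixed $k$, the moments after $k$ epochs converge in probability to $(C_k,M_k)$, where $C_k\succ0$ and $\Pi_k\preceq T$.*

- *For the batch head,*
$$M_{k+1}=q\big[M_k+\gamma W_k(T-\Pi_k)\big],\qquad C_{k+1}=q^2\big[C_k+\gamma^2W_k(I-\Pi_k)W_k^\top\big]. \tag{2}$$
- *For the full head, $(M_{k+1},C_{k+1})=(qM(1),q^2C(1))$, where $C(0)=C_k$, $M(0)=\bar M(0)=M_k$, and*
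$$W=C^{-1}\bar M,\qquad \dot C=\gamma^2WW^\top,\qquad \dot M=\gamma W(T-W^\top M),\qquad \dot{\bar M}=-\gamma WW^\top\bar M. \tag{3}$$

*Outside a vanishing fraction of the steps in the epoch, the encoder converges to $W_k$ in the first case and to $W(t)$ in the second.*

Here $\bar M$ is the moment of the rows that have not yet been visited. We call a solution of (2) or (3) a *run*. All proofs are in Appx. A.

## 4 Theoretical analysis

### 4.1 Fourth-Root Laws

We want to know which minimizer is selected, so we consider runs that get close to one. Every non-optimal critical point of the loss has excess at least $\Delta$.

**Definition 1.** *A run is* successful *if, for all large $k$, $\mathcal E_k\le\Delta/2$ and, in case $\omega>0$, also $C_k\succeq\gamma I$.*

**Proposition 2.** *Use the view initialization with $W_{\rm init}V$ invertible, which holds almost surely for a uniformly random $W_{\rm init}$. For all sufficiently small $\gamma>0$ and $\omega\ge0$, the run is successful with either head.*

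Set $\theta=0$ for the full head and $\theta=1$ for the batch head, and define
$$\xi_j=\lambda_j(1-\theta\lambda_j),\qquad \tau_k=\sum_{t=1}^kq^{4t}.$$
Without weight decay $\tau_k=k$. With it, $\tau_k\to1/(e^{4\omega}-1)$, which is large for small $\omega$.

**Theorem 1.** *There is $\omega_0>0$ with the following property. For every $\gamma>0$, every $\omega\in[0,\omega_0]$, every successful run and all large $k$,*
$$\gamma\sqrt{2\tau_k}\;W_k^\top W_k=\sum_{j\le m}\sqrt{\frac{\lambda_j}{1-\theta\lambda_j}}\;v_jv_j^\top+O(\tau_k^{-1/4}). \tag{4}$$
*The eigenvalues of $C_k/(\gamma\sqrt{2\tau_k})$ are $\sqrt{\xi_j}+O(\tau_k^{-1/4})$ for $j\le m$, and*
$$\sqrt{8\tau_k}\;\mathcal E_k=\sum_{j\le m}(1-\lambda_j)\sqrt{\frac{\lambda_j}{1-\theta\lambda_j}}+O(\tau_k^{-1/4}).$$
*Both $\omega_0$ and the implied constants depend only on $T$ and $m$.*

Asymptotically, the learning rate sets the overall scale and does not even affect the leading constant in the loss curve. The head approaches a multiple of a column-orthogonal matrix only if $\xi_1=\dots=\xi_m$.

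The theorem also separates the two heads. Gan et al. motivate the batch head by the similarity of its encoder gradient to the full one. In (1), at equal parameters and on a uniformly random batch, the two encoder gradients agree as $B\to\infty$. The learned embeddings still differ. The batch head applies a row's attraction and repulsion in the same step, where they partly cancel. The full head spreads the repulsion over the epoch.

**Corollary 1.** *Let $\omega=0$, and compare RankMe in the limit of successful runs.*

- *The full head has RankMe at least that of SCL, strictly so unless $\lambda_1=\lambda_m$. Its RankMe is also at least that of the batch head.*
- *The batch head has RankMe at least that of SCL if $\lambda_1\le\frac12$, and at most that of SCL if $\lambda_m\ge\frac12$.*
- *If $\lambda_j=j^{-3}/2$, then as $m$ grows RankMe is $O(1)$ for SCL and $\Theta(m)$ for both heads.*

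The ratios $\lambda_j/(1-\lambda_j)$ are the discriminant eigenvalues on which the LiDAR score is based (Thilak et al., 2024). For the batch head, the spectrum behind RankMe is therefore the fourth root of the spectrum behind LiDAR, up to scale.

### 4.2 A Speed Limit

As the head grows, each new view changes it by a smaller fraction. Let $P_k$ project onto the row space of $W_k$. For $l>m$, the number $\|P_kv_l\|$ measures how much of an unwanted feature remains. Put
$$r_{jl}=\frac{\lambda_j-\lambda_l}{\sqrt{2\xi_j}},\qquad t_k=\sum_{i=1}^k\tau_i^{-1/2}.$$

**Theorem 2.** *In the setting of Thm. 1, fix $l>m$. Either $P_kv_l=0$ for all large $k$, or for all large $k$*
$$r_{ml}-O(\tau_k^{-1/4})\le\frac{-\log\|P_kv_l\|}{t_k}\le r_{1l}+O(\tau_k^{-1/4}).$$

Without weight decay, $t_k\sim2\sqrt k$. With it, $t_k\sim k\sqrt{e^{4\omega}-1}\approx2k\sqrt\omega$. The long-run speed is thus set by the weight decay per epoch, and $\gamma$ does not enter.

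One might hope to do better by tuning the learning rate to the training budget. The next bound holds at every epoch and for every non-increasing schedule.

**Theorem 3.** *Consider the batch head with $m=1$, $\omega=0$ and the view initialization, with $W_0v_1\neq0$. Suppose the spectrum of $T$ lies in $[a,1-a]$ for some $a>0$. Put $c=a^4/3$ and assume $\Delta\le c/2$. For all per-epoch learning rates $\gamma_0\ge\gamma_1\ge\dots>0$ and all $k$,*
$$\frac{|W_kv_2|}{|W_kv_1|}\ge e^{-4\Delta\sqrt k/c}\,\frac{|W_0v_2|}{|W_0v_1|}.$$

Halving the ratio therefore takes $\Omega(\Delta^{-2})$ epochs. The cause is the gradient update of the head. If each row is instead overwritten by $Wx$, as in a memory bank, then $M_{k+1}=W_kT$. The ratio then shrinks by $\lambda_2/\lambda_1$ per epoch and halves in $O(\Delta^{-1})$ epochs.

### 4.3 Other Losses and Encoders

Let the batch loss be any differentiable function of the logits $h_j^\top f(x_i)$, $i,j\in\mathcal I$. This includes batch cross entropy with label smoothing, at any batch size. Write $g_j$ for its gradient in $h_j$.

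By the chain rule, $\sum_jh_jg_j^\top$ is the gradient with respect to $A$ at $A=I$ when $f$ is replaced by $Af$. Suppose the encoder ends in a linear layer and is stationary for the current head. Then $\mathbb E[hg^\top]=0$. We take this as a hypothesis.

**Theorem 4.** *Let square-integrable random rows evolve by $h^{(k+1)}=h^{(k)}-\gamma g^{(k)}$, with $\mathbb E[h^{(k)}g^{(k)\top}]=0$. Put*
$$C_k=\mathbb E[h^{(k)}h^{(k)\top}],\qquad \Xi_k=C_k^{1/2}\,\mathbb E[g^{(k)}g^{(k)\top}]\,C_k^{1/2}.$$
*Suppose $C_0\succ0$ and the eigenvalues of $\Xi_k$ converge to a positive vector $\xi$. Then every limit point of the eigenvalues of $C_k^2/(2\gamma^2k)$ is majorized by $\xi$.*

The spectrum of $\Xi_k$ is unchanged when an invertible matrix is moved between head and encoder. However the head starts, its condition number is therefore asymptotically at most $(\max_j\xi_j/\min_j\xi_j)^{1/4}$. Thm. 1 shows that the majorization is attained.

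## 5 Discussion

The DIET loss chooses a subspace of features, and the once-per-epoch updates of the head choose their weights. In our model this one mechanism flattens the spectrum, removes the dependence on the learning rate, and slows convergence. Equivalence of minimizers and agreement of encoder gradients both leave room for different embeddings.

The exact laws concern the squared loss, SGD and unnormalized lazy encoders. They do not cover AdamW, or feature normalization, which breaks the symmetry. The experiments of Gan et al. use cross entropy and AdamW and so do not test these laws. In those experiments DIET has the highest RankMe on CIFAR-100 but not on TinyImageNet.

The dataset limit is taken before $k\to\infty$, and we do not quantify when the encoder's noise matters at finite $N$. A head initialized independently of the data has $M_0=0$ and starts learning only through finite-$N$ fluctuations, which we do not analyze. Finally, Thms. 1 and 2 cover every successful run at any learning rate, but we prove success only for small $\gamma$ and $\omega$.

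# Supplementary Materials

## A Theoretical Analysis and Proofs

### A.1 Technical Setup

We drop the epoch index and mark the next epoch with a prime. Unmarked matrix norms are operator norms. Put
$$U=C/\gamma,\quad \Gamma=U^{-1},\quad Z=C^{-1/2}M,\quad K=ZZ^\top,\quad y_l=Mv_l,\quad s_k=\tau_k^{-1/2}.$$
Note that $\tau'=q^4(\tau+1)$ and $\omega\le s^2/4$.

Since $Z^\top Z=\Pi\preceq T$, the $j$-th eigenvalue of $K$ is at most $\lambda_j$. These $m$ deficits sum to $\mathcal E$. Hence
$$\mathcal E\le\Delta/2\quad\Longrightarrow\quad K\succeq(\lambda_{m+1}+\Delta/2)I\succeq(\lambda_m/2)I. \tag{5}$$

**Lemma 1** (Growth). *Suppose $U'=q^2(U+U^{-1/2}\Xi U^{-1/2})$ with $\alpha I\preceq\Xi\preceq\beta I$ and $\alpha>0$. Let $a$ and $b$ be the smallest and largest eigenvalues of $U^2$. Then*
$$a'\ge q^4(a+2\alpha),\qquad b'\le q^4(b+2\beta+\beta^2/a).$$

*Proof.* The matrix $q^{-2}U'$ lies between $U+\alpha U^{-1}$ and $U+\beta U^{-1}$. The eigenvalues of $U+cU^{-1}$ have squares $u^2+2c+c^2/u^2$, where $u$ runs over the eigenvalues of $U$. ∎

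**Lemma 2** (One epoch). *Suppose $\|\Gamma\|\le\nu$. For either head, with constants depending only on $\nu$, $T$ and $m$:*

(a) *$U'=q^2(U+U^{-1/2}\Xi U^{-1/2})$, where $0\preceq\Xi\preceq mI$ and $\Xi=K(I-\theta K)+O(\|\Gamma\|)$. If $\mathcal E\le\Delta/2$, then $\Xi\succeq\alpha I$ for a constant $\alpha>0$.*

(b) *$\Pi'=\Pi+Z^\top\Gamma Z(T-\Pi)+(T-\Pi)Z^\top\Gamma Z+O(\|\Gamma\|^2)$.*

(c) *$y_l'=q\big(I-L_l+O(\|\Gamma\|^2)\big)y_l$, where $L_l=\Gamma^{1/2}(K-\lambda_lI)\Gamma^{1/2}$.*

*Proof.* For the batch head, (2) reads
$$C^{-1/2}M'=q[Z+\Gamma Z(T-\Pi)],\qquad C^{-1/2}C'C^{-1/2}=q^2[I+\Gamma K(I-K)\Gamma].$$
This gives (b). It also gives (a) with $\Xi=K(I-K)$, by (5) and $\lambda_1<1$. For (c), multiply (2) by $v_l$ and use $\Pi=W^\top M$ and $\gamma WW^\top=\Gamma^{1/2}K\Gamma^{1/2}$.

For the full head, let $C$ denote the value at the start of the epoch. Put $\mathsf C=C^{-1/2}C(t)C^{-1/2}$, $\mathsf M=C^{-1/2}M(t)$, $\bar{\mathsf M}=C^{-1/2}\bar M(t)$ and $\mathsf W=\mathsf C^{-1}\bar{\mathsf M}$. Then (3) becomes
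$$\dot{\mathsf C}=\Gamma\mathsf W\mathsf W^\top\Gamma,\qquad \dot{\mathsf M}=\Gamma\mathsf W(T-\mathsf W^\top\mathsf M),\qquad \dot{\bar{\mathsf M}}=-\Gamma\mathsf W\mathsf W^\top\bar{\mathsf M}, \tag{6}$$
starting from $(I,Z,Z)$. With $\bar\Pi=\bar{\mathsf M}^\top\mathsf C^{-1}\bar{\mathsf M}$ and $\bar S=\mathsf W^\top\Gamma\mathsf W$, differentiation gives
$$\tfrac{d}{dt}\operatorname{tr}\bar\Pi=-2\operatorname{tr}(\bar S\bar\Pi)-\operatorname{tr}\bar S^2\le0.$$
Since $\mathsf C\succeq I$, we get $\|\mathsf W\|^2\le\operatorname{tr}\bar\Pi\le m$. The solution thus exists on $[0,1]$ and is uniformly bounded, with
$$\mathsf C=I+O(\|\Gamma\|^2),\qquad \mathsf W=Z+O(t\|\Gamma\|),\qquad \mathsf M(1)=Z+\Gamma Z(T-\Pi)+O(\|\Gamma\|^2).$$
This gives (b), and (a) with $\Xi=\int_0^1\mathsf W\mathsf W^\top dt$. The lower bound on $\Xi$ follows from (5) by integrating over a short initial interval.

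Finally, $y=M(t)v_l$ and $\bar y=\bar M(t)v_l$ both start at $y_l$ and solve
$$\dot y=\lambda_l\gamma C(t)^{-1}\bar y-\gamma WW^\top y,\qquad \dot{\bar y}=-\gamma WW^\top\bar y.$$
Up to $O(\|\Gamma\|^2)$, the coefficients $\gamma C(t)^{-1}$ and $\gamma WW^\top$ equal $\Gamma$ and $\Gamma^{1/2}K\Gamma^{1/2}$. This proves (c). ∎

**Lemma 3** (Scalar recursions). *Let $u_k\ge0$ and $c,c'>0$, and let $\omega$ be small enough in terms of $c$. All statements are for large $k$.*

(a) *If $u'\le(1-cs)u+c's^{p+1}$ with $p\in\{1,2\}$, then $u\le(5c'/c)s^p$.*

(b) *If $u'\ge q^4(u+c)-c's$, then $u\ge c\tau-O(c'\sqrt\tau)$. The analogous upper bound also holds.*

*Proof.* (a) Since $(s/s')^p\le1+s^2$, the ratio $w=u/s^p$ satisfies $w'\le(1-cs/2)w+2c's$. As $\sum s_k=\infty$, we get $\limsup w\le4c'/c$.

(b) The difference $e=u-c\tau$ satisfies $e'\ge q^4e-c's$. The accumulated error is $c'\sum_{t<k}q^{4(k-1-t)}s_t$. This is at most $2c'\sqrt k$ if $q=1$, and otherwise tends to $c's_\infty/(1-q^4)=O(c'\sqrt{\tau_\infty})$. The contribution of the initial value is $o(\sqrt\tau)$. ∎

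### A.2 Proof of Proposition 1

We use induction over epochs. For fixed $n$, all rows and the encoder are bounded independently of $B$, since only finitely many steps are taken on bounded data.

Given the past, each batch is a uniform sample without replacement, with fresh views. Let $h$ denote a row at the start of the epoch. The batch averages of $hh^\top$, $hx^\top$, $h\mu^\top$, $xx^\top$ and $x\mu^\top$ have conditional variance $O(1/B)$. They converge to $C$, $M$, $M$, $I$ and $T$. Every encoder iterate and head moment in the epoch is a polynomial in these averages and the starting encoder. So each has a deterministic limit as $B\to\infty$.

For the batch head this limit is $W_{t+1}=W_t+\eta(M-CW_t)\Sigma$, and a row in batch $t$ becomes $h+\gamma W_t(x-W_t^\top h)$. For the full head, up to $O(n^{-2})$ on bounded sets, it is
$$\begin{aligned}
W_{t+1}&=W_t+\eta(\bar M_t-C_tW_t)\Sigma,\\
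\bar M_{t+1}&=\bar M_t-\tfrac\gamma nW_tW_t^\top\bar M_t,\\
M_{t+1}&=M_t+\tfrac\gamma nW_t(T-W_t^\top M_t),\\
C_{t+1}&=C_t+\tfrac\gamma n\big[(\bar M_t-C_tW_t)W_t^\top+W_t(\bar M_t-C_tW_t)^\top\big]+\tfrac{\gamma^2}nW_tW_t^\top.
\end{aligned}$$

Now let $n\to\infty$. For the full head, stop the iteration if the moments leave a small neighborhood of the solution of (3), or if $\|W_t\|$ exceeds a large constant. Before that time the moments move by $O(1/n)$ per step. The map $e\mapsto e-\eta C_te\Sigma$ contracts the Frobenius norm by a factor $1-c\eta$. Hence $e_t=W_t-C_t^{-1}\bar M_t$ satisfies
$$\|e_t\|_F\le(1-c\eta)^t\|e_0\|_F+O\big(1/(\eta n)\big).$$
So $W_t$ stays bounded and the average of $\|e_t\|_F$ tends to zero. By Grönwall's inequality the moments converge to (3), and the stopping never occurs.

For the batch head, the same contraction gives $W_t\to W=C^{-1}M$ outside $o(n)$ steps. The residual $x-W^\top h$ has cross moment $0$ with $h$, cross moment $T-\Pi$ with $\mu$, and second moment $I-\Pi$. This gives (2).

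In both cases $C'\succeq q^2C\succ0$. The joint second-moment matrix of $(h,\mu)$ is positive semidefinite, and its Schur complement gives $\Pi\preceq T$. ∎

### A.3 Proof of Theorem 1

All estimates hold for large $k$, with constants depending only on $T$ and $m$. Choosing $\omega_0$ small makes $s$ as small as needed. We write $A\asymp u$ when the eigenvalues of $A$ lie between constant multiples of $u$.

**Step 1: the head grows.** If $\omega=0$, then $C_k$ increases. Lemma 2(a) with $\nu=\|\Gamma_0\|$ and Lemma 1 then give $\|\Gamma\|\to0$. If $\omega>0$, then $\|\Gamma\|\le1$ by Def. 1. In either case we may take $\nu=1$ from now on, and Lemma 1 gives $\Gamma\asymp s$.

**Step 2: the unwanted features vanish.** For $l>m$, (5) gives $L_l\asymp s$. By Lemma 2(c), $\|y_l'\|\le(1-cs)\|y_l\|$. Since $s_k\ge k^{-1/2}$, the vector $y_l$ decays faster than every power of $k$.

The normalized epoch maps in the proof of Lemma 2 are Lipschitz in $Z$ on the relevant compact set. Setting these $y_l$ to zero therefore changes one epoch's output by less than any power of $s$. We absorb such errors below.

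**Step 3: the loss follows the step size.** Define the $m\times m$ matrices
$$\tilde W=WV,\quad \tilde\Pi=V^\top\Pi V,\quad F=\Lambda-\tilde\Pi,\quad R=I-\Lambda,\quad S=\gamma\tilde W^\top\tilde W,\quad Q=S^{-1}.$$
By (5) and Steps 1–2, $\tilde\Pi\asymp1$ and $S\asymp s$. Put $A=q^{-1}\tilde W^\top M'V$ and $G=q^{-2}\tilde W^\top C'\tilde W$, so that
$$\tilde W'=q^{-1}\tilde WG^{-1}A,\qquad \tilde\Pi'=A^\top G^{-1}A. \tag{7}$$
We claim that, up to errors $O(s^3+s^2\|F\|)$,
$$A=\tilde\Pi+SF+\tfrac{1-\theta}2S\Lambda S,\qquad G=\tilde\Pi+S(I-\theta\Lambda)S. \tag{8}$$

For the batch head, (2) gives $A=\tilde\Pi+SF$ and $G=\tilde\Pi+S(I-\tilde\Pi)S$, which implies (8).

For the full head, let $A(t)=\tilde W^\top M(t)V$, $\bar A(t)=\tilde W^\top\bar M(t)V$, $G(t)=\tilde W^\top C(t)\tilde W$ and $J=G^{-1}\bar A$. Then
$$\dot A=SJ(\Lambda-J^\top A),\qquad \dot{\bar A}=-SJJ^\top\bar A,\qquad \dot G=SJJ^\top S,$$
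and all three start at $\tilde\Pi$. We obtain, in order,
$$G=\tilde\Pi+tS^2+O(s^3),\qquad J=I-t\tilde\Pi^{-1}S\tilde\Pi+O(s^2),\qquad A=\tilde\Pi+O(s\|F\|+s^2).$$
Thus $\Lambda-J^\top A=F+t\Lambda S+O(s\|F\|+s^2)$. Integrating $\dot A$ proves (8).

With $D=A-G$, (7) says $\tilde\Pi'=A+A^\top-G+D^\top G^{-1}D$. Hence, for both heads,
$$F'=F-SF-FS+SRS+O(s^3+s^2\|F\|). \tag{9}$$
For any matrix $X$ we have $X-SX-XS=(\tfrac12I-S)X+X(\tfrac12I-S)$, which has norm at most $(1-cs)\|X\|$. Lemma 3(a) therefore gives $F=O(s)$.

It follows that $D=O(s^2)$ and $G^{-1}A=I+\Lambda^{-1}D+O(s^3)$. By (7),
$$Q'=q^2\big(Q-\Lambda^{-1}DQ-QD^\top\Lambda^{-1}\big)+O(s^2). \tag{10}$$
In particular $Q'-Q=O(s)$. Now define
$$F_\circ=\int_0^\infty e^{-tQ}Re^{-tQ}\,dt=O(s).$$
It solves $QF_\circ+F_\circ Q=R$, or equivalently $SF_\circ+F_\circ S=SRS$. Subtracting the first equation at consecutive epochs gives
$$Q'(F_\circ'-F_\circ)+(F_\circ'-F_\circ)Q'=O(s^2),$$
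so $F_\circ'-F_\circ=O(s^3)$. Then (9) gives $\|F'-F_\circ'\|\le(1-cs)\|F-F_\circ\|+O(s^3)$. By Lemma 3(a),
$$F=F_\circ+O(s^2). \tag{11}$$

Substituting into (8) yields $D=-F_\circ S-\frac{1-\theta}2S\Lambda S+O(s^3)$. Thus (10) closes:
$$Q'=q^2\Big[Q+\Lambda^{-1}F_\circ+F_\circ\Lambda^{-1}+\tfrac{1-\theta}2\big(\Lambda^{-1}Q^{-1}\Lambda+\Lambda Q^{-1}\Lambda^{-1}\big)\Big]+O(s^2). \tag{12}$$

**Step 4: the matrices align.** The matrices $Q$ and $\Lambda$ need not commute. We show that the diagonal of $\Omega=\Lambda^{1/2}Q\Lambda^{1/2}$ accounts for almost all of its Frobenius norm.

Jensen's inequality for the spectral decomposition of $Q$ gives $(Q^{-1})_{jj}\ge1/Q_{jj}$ and $(e^{-tQ})_{jj}\ge e^{-tQ_{jj}}$. Since $R$ is diagonal and positive,
$$(F_\circ)_{jj}\ge(1-\lambda_j)\int_0^\infty(e^{-tQ})_{jj}^2\,dt\ge\frac{1-\lambda_j}{2Q_{jj}}.$$
The diagonal of (12) now gives $\Omega_{jj}'\ge q^2(\Omega_{jj}+\xi_j/\Omega_{jj})-O(s^2)$. Squaring and applying Lemma 3(b), we get
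$$\Omega_{jj}^2\ge2\xi_j\tau-O(\sqrt\tau). \tag{13}$$

On the other hand, $F=O(s)$ and Lemma 2(a) give $\operatorname{tr}\Xi=\sum_j\xi_j+O(s)$. Therefore
$$\operatorname{tr}U'^2=q^4\Big(\operatorname{tr}U^2+2\sum_j\xi_j\Big)+O(s).$$
Because $\tilde W^\top C\tilde W=\tilde\Pi$, the matrix $U$ is similar to $\tilde\Pi^{1/2}Q\tilde\Pi^{1/2}=\Omega+O(1)$. Lemma 3(b) thus gives
$$\sum_{i,j}\Omega_{ij}^2=2\tau\sum_j\xi_j+O(\sqrt\tau). \tag{14}$$

Together, (13) and (14) force $\Omega_{jj}^2=2\xi_j\tau+O(\sqrt\tau)$ and $\Omega_{ij}^2=O(\sqrt\tau)$ for $i\ne j$. That is,
$$\Omega/\sqrt{2\tau}=\operatorname{diag}\big(\sqrt{\xi_j}\big)+O(\tau^{-1/4}).$$
This proves the claim about $C=\gamma U$. Inverting gives
$$\sqrt{2\tau}\,S=\operatorname{diag}\big(\lambda_j/\sqrt{\xi_j}\big)+O(\tau^{-1/4}),$$
which is (4). Finally, $\mathcal E=\operatorname{tr}F_\circ+O(s^2)$ by (11). Inserting the asymptotics of $Q$ into $QF_\circ+F_\circ Q=R$ gives the formula for the loss. ∎

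**Proof of Corollary 1.** Let $\sigma$ and $\sigma'$ be positive non-increasing sequences such that $\sigma_j/\sigma_j'$ is non-increasing. After normalization, their difference changes sign at most once, from positive to negative. So $\sigma$ majorizes $\sigma'$ and has lower entropy, strictly so unless the two are proportional.

The first two claims follow from the ratios $\lambda^{1/4}$ (SCL to full), $(1-\lambda)^{-1/4}$ (batch to full) and $(\lambda(1-\lambda))^{1/4}$ (SCL to batch). For the last, weights proportional to $j^{-3/2}$ have bounded entropy. Weights of order $j^{-3/4}$ on $[m]$ have entropy $\log m-O(1)$. ∎

### A.4 Proof of Proposition 2

Here $C_0=I$ and $M_0V=W_{\rm init}V\Lambda$ is invertible. The Riccati equation $\dot\Pi=\Pi T+T\Pi-2\Pi^2$ with $\Pi(0)=M_0^\top M_0$ has the solution
$$\Pi(t)=e^{tT}M_0^\top\Big[I+2\int_0^tM_0e^{2uT}M_0^\top du\Big]^{-1}M_0e^{tT}.$$
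Put $H=e^{-t\Lambda}(M_0V)^{-1}$. As $t\to\infty$, the gap gives $HM_0e^{tT}\to V^\top$. The bracket, multiplied by $H$ on the left and $H^\top$ on the right, tends to $\Lambda^{-1}$. So $\Pi(t)\to V\Lambda V^\top$. Fix $t_*>0$ at which the excess is at most $\Delta/8$.

Let $\gamma_k=\gamma q^{-2k}$, and let $k_*$ be the first index with $\sum_{k<k_*}\gamma_k\ge t_*$. Since $\gamma_k=\gamma+(q^{-2}-1)\sum_{i<k}\gamma_i$, we have $\max_{k\le k_*}\gamma_k\to0$ as $\gamma,\omega\to0$. By Lemma 2(a),
$$q^{-2k}C_k=I+O\Big(\sum_{i<k}\gamma_i^2\Big)=I+o(1)\qquad(k\le k_*).$$
Lemma 2(b) is then an Euler scheme for the Riccati equation, with steps $\gamma_k$ and errors $o(\gamma_k)$. At epoch $k_*$ we thus have $\mathcal E\le\Delta/4$. In the notation of Lemma 1, $a$ is large and $b/a\le2$.

As long as $\mathcal E\le\Delta/2$ afterwards, Lemmas 1 and 2(a) preserve
$$a\ge\min\Big\{a_{k_*},\frac{2\alpha}{e^{4\omega}-1}\Big\},\qquad \frac ba\le\max\Big\{2,\frac{2m+m^2}{2\alpha}\Big\},$$
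where $2\alpha/0=\infty$. So $\Gamma$ stays small and well conditioned. Lemma 2(b) gives
$$\mathcal E'\le\mathcal E-2\lambda_{\min}(\Gamma)\operatorname{tr}\big(\Pi(T-\Pi)\big)+O(\|\Gamma\|^2).$$
If the trace vanishes, then $T\Pi=\Pi^2$. The nonzero eigenvalues of $\Pi$ are then eigenvalues of $T$, so $\mathcal E=0$ or $\mathcal E\ge\Delta$.

The set $\{0\preceq\Pi\preceq T,\ \operatorname{rank}\Pi\le m\}$ is compact. Hence the trace is bounded below by a positive constant when $\mathcal E\in[\Delta/4,\Delta/2]$. For small $\gamma$ and $\omega$, the excess decreases in this range and cannot jump over it. The run is successful. ∎

### A.5 Proof of Theorems 2 and 3

**Proof of Thm. 2.** We have $\Gamma=\gamma\tilde W\tilde\Pi^{-1}\tilde W^\top$. Up to the errors of Step 2, this gives
$$L_l=\gamma\tilde W(I-\lambda_l\tilde\Pi^{-1})\tilde W^\top.$$
This symmetric matrix has the eigenvalues of $S^{1/2}(I-\lambda_l\tilde\Pi^{-1})S^{1/2}$. By Thm. 1, these are $sr_{jl}+O(s^{3/2})$ for $j\le m$.

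The function $(\lambda-\lambda_l)/\sqrt{\lambda(1-\theta\lambda)}$ is increasing, because its derivative has the sign of $\lambda+\lambda_l-2\theta\lambda\lambda_l>0$. Lemma 2(c) and $\omega=O(s^2)$ therefore give, whenever $y_l\ne0$,
$$sr_{ml}-O(s^{3/2})\le\log\frac{\|y_l\|}{\|y_l'\|}\le sr_{1l}+O(s^{3/2}).$$
If $y_l=0$ at some epoch, it stays zero. Otherwise, sum over epochs, using $\sum_{i\le k}s_i^{3/2}=O(t_k\tau_k^{-1/4})$ for large $k$.

Finally, $\|Pv_l\|^2=y_l^\top(MM^\top)^{-1}y_l$ and $MM^\top\asymp\gamma\sqrt\tau$. Replacing $\|y_l\|$ by $\|Pv_l\|$ changes the logarithm by $o(t_k\tau_k^{-1/4})$. ∎

**Proof of Thm. 3.** Put $\rho=\|M\|^2/C$, $u=C/\gamma_k$ and $\bar\lambda=MTM^\top/\|M\|^2$. From $\Pi\preceq T$ we get $\rho\le\bar\lambda\le\lambda_1\le1-a$. Equation (2) gives
$$y_l'=\Big(1+\frac{\lambda_l-\rho}u\Big)y_l,\qquad C'=C\Big(1+\frac{\rho(1-\rho)}{u^2}\Big).$$
Since the schedule is non-increasing and $\|M'\|\ge M'M^\top/\|M\|$,
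$$u'\ge u+\frac{\rho(1-\rho)}u,\qquad \frac{\rho'}\rho\ge\frac{(u+\bar\lambda-\rho)^2}{u^2+\rho}. \tag{15}$$

Initially $\sqrt{\rho_0}=\|W_{\rm init}T\|\in[a,1-a]$, and Jensen's inequality gives $\bar\lambda_0\ge\sqrt{\rho_0}$. Thus $\bar\lambda_0-\rho_0\ge a^2$. For $k\ge1$, we have $u_k\ge u_1\ge2\sqrt{\rho_0(1-\rho_0)}\ge a^2$. So $u+\bar\lambda-\rho\ge a^2$ at every epoch, and (15) gives $\rho'\ge a^4\rho/2$.

If $\rho\le a^2/4$, then $(\bar\lambda-\rho)^2\ge\rho$, and (15) gives $\rho'\ge\rho$. By induction, $\rho_k\ge a^6/8$ for all $k$.

Squaring the first inequality in (15) now gives $u_k^2\ge a^7k/4$. Hence $u_k+\lambda_1-\rho_k\ge c\sqrt{k+1}$ for all $k\ge0$. In epoch $k$, the ratio $|y_2|/|y_1|$ is multiplied by
$$1-\frac\Delta{u_k+\lambda_1-\rho_k}\ge\exp\Big(-\frac{2\Delta}{c\sqrt{k+1}}\Big).$$
Multiplying these bounds and using $\sum_{i=1}^ki^{-1/2}\le2\sqrt k$ proves the theorem. ∎

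### A.6 Proof of Theorem 4

The hypothesis gives $U'=U+U^{-1/2}\Xi U^{-1/2}$. By Lemma 1, the eigenvalues of $U$ are of order $\sqrt k$. Put $Y=U^2/(2k)$. Squaring the recursion gives
$$Y'=Y+\frac{\tfrac12\big(U^{1/2}\Xi U^{-1/2}+U^{-1/2}\Xi U^{1/2}\big)-Y}{k+1}+O(k^{-2}).$$

Let $p$ be a polynomial that is convex on a compact interval containing the spectra of all $Y_k$ and $\Xi_k$. Write $\dot p$ for its derivative. Since $\dot p(Y)$ commutes with $U$,
$$\operatorname{tr}p(Y')=\operatorname{tr}p(Y)+\frac{\operatorname{tr}\big[\dot p(Y)(\Xi-Y)\big]}{k+1}+O(k^{-2}).$$
Klein's inequality states that $\operatorname{tr}[\dot p(Y)(\Xi-Y)]\le\operatorname{tr}p(\Xi)-\operatorname{tr}p(Y)$ for symmetric matrices and convex $p$. Therefore
$$(k+1)\operatorname{tr}p(Y_{k+1})\le k\operatorname{tr}p(Y_k)+\operatorname{tr}p(\Xi_k)+O(1/k).$$
Summing gives $\limsup_k\operatorname{tr}p(Y_k)\le\sum_jp(\xi_j)$.

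Bernstein approximation extends this to all continuous convex $p$. By the Hardy–Littlewood–Pólya theorem, this family of inequalities is equivalent to majorization. ∎

## B Extended Related Works

Wu et al. (2018) already noted that visiting each class once per epoch makes instance discrimination oscillate, and added a proximal term to damp it. Simon et al. (2023) solve the gradient flow of a linearized two-view method, which has no per-image state. Kunin et al. (2021) study how finite learning rates break the conservation laws attached to symmetries.

For scale-invariant weights, Li & Arora (2020) identify weight decay with an exponentially growing learning rate, an idea we use in Appx. A.4. Wan et al. (2021) derive an equilibrium angular step proportional to the square root of the decay, which is the scalar counterpart of the factor $\sqrt\omega$ in Thm. 2. The Riccati argument in Appx. A.4 is classical in the analysis of Oja's flow (Yan et al., 1994). Appx. A.2 and Step 3 of Appx. A.3 use standard two-timescale reasoning.

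The scalar results concern one norm at a time and do not address how non-commuting matrices come to align. That is the content of Step 4, and it is what makes the laws of Tab. 1 hold for every successful run.
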